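# GFPush as a Stopped Random Walk: A Short Proof of Its Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized forward push (GFPush) is the routine that lets the graph neural network GRAND+ approximate rows of its propagation matrix. Feng et al. proved that, with $N$ steps and threshold $r_{max}$, it uses $O(N/r_{max})$ time and memory and has $L_1$ error at most $N(2|E|+|V|)\,r_{max}$. Their proof maintains an invariant through every push. A shorter route, available from work on truncated random walks, uses two inductions and the stationarity of the degree vector. We prove the full theorem from a single identity: GFPush computes the distribution of a random walk that is stopped at the first node the algorithm declines to push. The error is the probability of stopping early, and the cost is bounded because probabilities sum to at most one.

## 1 Introduction

Many scalable graph neural networks average node features with weights given by random walk probabilities [4, 5, 7]. Exact probabilities are expensive on large graphs, so these methods use *push* algorithms, which forward probability mass only from nodes that hold enough of it. In GRAND+ this task falls to GFPush, and the main theorem of Feng et al. [7] bounds its time, memory and error.

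The usual analyses of such algorithms do more than this theorem requires. They follow the discarded mass through later steps, either exactly or by an upper bound at each node. The $L_1$ error, however, depends only on how much mass is discarded.

We therefore analyze GFPush through one random walk and one stopping time $T$. The argument has three parts:

- *Stopped walk*: the $n$-th vector computed by GFPush is the distribution of the walk at step $n$, restricted to the event $T\ge n$.
- *Cost*: a pushed node holds more than $r_{max}$ probability per edge, so an iteration traverses at most $1/r_{max}$ edges.
- *Error*: an unpushed node holds at most $r_{max}$ probability per edge, so the walk stops at a given step with probability at most $(2|E|+|V|)\,r_{max}$.

The proof has one induction and no case analysis, and it invokes no earlier result. It gives the theorem for the unchanged algorithm, with the same constant.

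## 2 Approximate Graph Propagation

### 2.1 Problem

Let $G=(V,E)$ be an undirected graph, and let $\widetilde G$ be $G$ with a self-loop added at each node. Write $\mathcal N_v$ for the set of neighbors of $v$ in $\widetilde G$ and $\mathbf d_v=|\mathcal N_v|$, so that $\sum_v\mathbf d_v=2|E|+|V|$. The random walk on $\widetilde G$ has transition probabilities $\mathbf P(v,u)=1/\mathbf d_v$ for $u\in\mathcal N_v$, and $0$ otherwise. All vectors are row vectors, $\mathbf M_s$ is row $s$ of a matrix $\mathbf M$, and $\mathbf e^{(s)}$ is the indicator vector of $s$.

We are given a node $s$, an integer $N\ge1$, a threshold $0<r_{max}\le1$, and weights $w_0,\dots,w_N\ge0$ with sum $1$. The goal is to approximate

$$\mathbf\Pi_s=\sum_{n=0}^N w_n\mathbf P^n_s .$$

### 2.2 Related Work

**Push Invariants.** Forward push was analyzed by Andersen, Chung and Lang [1] through an identity that every push preserves, and this remains the standard tool [3]. Multi-step versions appear in [2, 5]. For GFPush, Feng et al. [7] use

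$$\mathbf P^n_s=\mathbf q^{(n)}+\sum_{i=1}^n\mathbf r^{(n-i)}\mathbf P^i, \tag{1}$$

where $\mathbf q$ and $\mathbf r$ are the algorithm's reserve and residue vectors. They verify (1) after each push, in three cases, and then take norms.

**Truncated Random Walks.** Spielman and Teng [11, Lemma 2.13] round small probabilities of a lazy walk to zero and bound the effect at each node. Kwok and Lau [9, Lemma 3.1] give a concise proof that includes the running time. Their argument adapts to GFPush and gives

$$\mathbf q^{(n)}\le\mathbf P^n_s\le\mathbf q^{(n)}+n\,r_{max}\,\mathbf d . \tag{2}$$

Each inequality is an induction, and the second uses $\mathbf d\mathbf P=\mathbf d$. Summing over the nodes yields the error bound. This is the simplest earlier route to the theorem that we know.

**Stopped Markov Chains.** Reading a truncation error as an exit probability is a classical idea. It underlies the finite state projection of Munsky and Khammash [10] and is explicit in Kuntz et al. [8]. Didier et al. [6] choose the truncation during the computation. On graphs, Spielman and Teng [11, Proposition 2.5] consider walks confined to a fixed set, and Wu et al. [12] describe PageRank residues as the mass of walks that are still alive. We borrow this viewpoint. Our contribution is to confine the walk to the changing sets that GFPush itself pushes, which makes both (1) and (2) unnecessary.

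## 3 The Stopped-Walk Analysis

We first recall the algorithm, then define the stopping time and state the theorem.

### 3.1 The GFPush Algorithm

**Algorithm 1: GFPush** (Feng et al. [7])

1. Set $\mathbf r^{(0)}=\mathbf q^{(0)}=\mathbf e^{(s)}$, and $\mathbf r^{(n)}=\mathbf q^{(n)}=\mathbf 0$ for $1\le n\le N$.
2. For $n=0,\dots,N-1$: while some node $v$ has $\mathbf r^{(n)}_v>\mathbf d_v r_{max}$, *push* it as follows.
   - For each $u\in\mathcal N_v$, add $\mathbf r^{(n)}_v/\mathbf d_v$ to $\mathbf r^{(n+1)}_u$ and copy the result to $\mathbf q^{(n+1)}_u$. We call this one *update*.
   - Set $\mathbf r^{(n)}_v=0$.
3. Return $\widetilde{\mathbf\Pi}_s=\sum_{n=0}^N w_n\mathbf q^{(n)}$.

From now on $\mathbf q^{(n)}$ denotes the final value of that vector. Define

$$S_n=\{v:\mathbf q^{(n)}_v>\mathbf d_v r_{max}\},\qquad 0\le n<N .$$

Iteration $n$ begins with $\mathbf r^{(n)}=\mathbf q^{(n)}$ and changes $\mathbf r^{(n)}$ only by zeroing the entries it pushes. It therefore pushes exactly the nodes of $S_n$, once each, and

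$$\mathbf q^{(n+1)}_u=\sum_{v\in S_n}\mathbf q^{(n)}_v\,\mathbf P(v,u). \tag{3}$$

### 3.2 The Stopping Time

The sets $S_n$ are deterministic. Let $X_0=s,X_1,\dots,X_N$ be a random walk with transition matrix $\mathbf P$. Let $T$ be the first $n<N$ with $X_n\notin S_n$, or $T=N$ if there is none. The walk appears only in the analysis.

**Theoretical Analysis.** The exact vector $\mathbf P^n_s$ accounts for all walks, while $\mathbf q^{(n)}$ accounts for those with $T\ge n$. All three guarantees follow from this observation.

**Theorem 1** (Feng et al. [7]). *Algorithm 1 runs in $O(N/r_{max})$ time and $O(N/r_{max})$ memory, and its output satisfies*

$$\|\mathbf\Pi_s-\widetilde{\mathbf\Pi}_s\|_1\le N\,(2|E|+|V|)\,r_{max}.$$

The complete proof is in Appendix A.2.

### 3.3 Proof Analysis

**Stopped Walk vs. Push Invariant.** The proof in [7] must preserve the $N+1$ vector identities (1) through every intermediate state of the algorithm. Ours uses only the finished vectors. The residue sums, the three cases and the norm estimate for propagated residues all disappear.

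**Stopped Walk vs. Truncated Walk.** Both arguments start from (3), and both use the standard count of updates found in [7, 9]. The proof of Kwok and Lau is already short, so the saving over it is smaller. One identity replaces their two inductive inequalities. No error term is carried from step to step, and no stationary vector is needed. Their extra work gives the entrywise bound (2), which Theorem 1 does not ask for.

| | Feng et al. [7] | Kwok and Lau [9], adapted | This paper |
|---|---|---|---|
| Induction | over pushes, with three cases | two, over steps | one, over steps |
| Discarded mass | propagated by powers of $\mathbf P$ | propagated under a multiple of $\mathbf d$ | counted where it is dropped |
| Uses $\mathbf d\mathbf P=\mathbf d$ | no | yes | no |

## 4 An Example

Our proof never uses the symmetry of edges. It holds verbatim on directed graphs, with $\mathcal N_v$ the set of out-neighbors and $\sum_v\mathbf d_v$ in place of $2|E|+|V|$. In that setting (2) can fail, so our argument does not rely on it implicitly.

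**Setup.** Take arcs $s\to a_j\to t$ for $j=1,\dots,m$, with $m\ge3$, and add the self-loops. Then $\mathbf d_s=m+1$, $\mathbf d_{a_j}=2$ and $\mathbf d_t=1$. Let $N=2$, $w_2=1$ and $r_{max}=1/(2m+2)$.

**Results.** We have $S_0=\{s\}$, and $\mathbf q^{(1)}$ equals $2r_{max}$ at $s$ and at each $a_j$. Hence $S_1=\emptyset$, $T=1$ and $\mathbf q^{(2)}=\mathbf 0$. The error at $t$ is $\mathbf P^2(s,t)=m\,r_{max}$, whereas (2) would allow only $2r_{max}$. The $L_1$ error is $\Pr[T<2]=1$, and our bound is $Nr_{max}\sum_v\mathbf d_v=(3m+2)/(m+1)$. Thus (2) fails by an unbounded factor, while the $L_1$ bound holds and is within a factor of $3$ of the truth.

## 5 Conclusion

GFPush computes the exact distribution of a stopped random walk. Its threshold test then gives both halves of Theorem 1: the nodes that pass the test bound the work, and the nodes that fail it bound the probability of stopping.

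## A Appendix

### A.1 Implementation Note

As in [7], vectors are stored sparsely and the input graph is not counted as working memory. We use the usual cost model, in which arithmetic and access to a vector entry, a degree or the next neighbor take constant time. Since no entry of $\mathbf r^{(n)}$ increases during iteration $n$, the while loop is one pass over its stored entries. The convention $r_{max}\le1$ excludes no behavior of the algorithm, because nothing is pushed once $r_{max}\ge1$. The proof of the error bound does not use this convention.

### A.2 Theorem Proofs

**Lemma 1.** *For all $0\le n\le N$ and $v\in V$,*

$$\mathbf q^{(n)}_v=\Pr[X_n=v,\ T\ge n].$$

*Proof.* For $n=0$, both sides equal $\mathbf e^{(s)}_v$. For $n<N$, the event $T\ge n+1$ says that $T\ge n$ and $X_n\in S_n$, and it is determined by $X_0,\dots,X_n$. By the Markov property,

$$\Pr[X_{n+1}=u,\ T\ge n+1]=\sum_{v\in S_n}\Pr[X_n=v,\ T\ge n]\,\mathbf P(v,u).$$

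Both sides of the lemma therefore satisfy the recurrence (3). ∎

*Proof of Theorem 1.*

**Time and Memory Complexity.** By the definition of $S_n$ and Lemma 1,

$$r_{max}\sum_{v\in S_n}\mathbf d_v\ \le\ \sum_{v\in S_n}\mathbf q^{(n)}_v\ =\ \Pr[T>n]\ \le\ 1 .$$

So the $N$ iterations make at most $N/r_{max}$ updates in total. Each update takes constant time and creates at most two stored entries. The threshold tests and the final sum scan each stored entry at most once. Time and memory are thus $O(N/r_{max})$.

**Error Bound.** Since $\mathbf P^n(s,v)=\Pr[X_n=v]$, Lemma 1 gives $\mathbf P^n(s,v)-\mathbf q^{(n)}_v=\Pr[X_n=v,\ T<n]$. Sum over $v$, and split the event $T<n$ by the step and node at which the walk stops:

$$\|\mathbf P^n_s-\mathbf q^{(n)}\|_1\ =\ \Pr[T<n]\ =\ \sum_{i<n}\ \sum_{v\notin S_i}\mathbf q^{(i)}_v\ \le\ N\sum_{v\in V}\mathbf d_v\,r_{max}\ =\ N(2|E|+|V|)\,r_{max}.$$

The vector $\mathbf\Pi_s-\widetilde{\mathbf\Pi}_s$ is the average of the vectors $\mathbf P^n_s-\mathbf q^{(n)}$ with weights $w_n$, so it satisfies the same bound. ∎
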